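# How Many Generators Certify Counterfactual Fairness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness asks that a prediction stay the same had an individual's sensitive attribute been different. When the mediator has two or more dimensions, a continuum of counterfactual generators fits the data equally well. A guarantee must cover all of them, yet in practice only a finite ensemble is checked. In this paper, we determine what such an ensemble can certify. In every dimension $d\ge2$, the optimal fraction of worst-case unfairness that $s\ge2$ smooth generators can detect, uniformly over all predictors, is

$$\frac12-\frac{\sqrt{s-1}}{s}.$$

Thus three generators can control the whole continuum, two cannot, and the optimal guarantee from ten has a factor of five. We also find the minimal ensemble size under every block causal ordering of the mediators. The main step is a construction of smooth measure-preserving diffeomorphisms of Gaussian space that come arbitrarily close to the Ramanujan bound on all mean-zero square-integrable functions.

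## 1 Introduction

Lenders, employers and courts that use predictive models may have to show that these models do not discriminate. *Counterfactual fairness* [2] makes this demand precise by comparing an individual's prediction with the one they would have received under another sensitive attribute. The second prediction depends on a causal model, which the data do not determine.

Ma, Melnychuk, Frauen and Feuerriegel [1] address this by penalizing the *worst case* over all counterfactual generators that fit the data. Their guarantee involves a supremum over all such generators, while their algorithm takes a maximum over $s=10$ trained ones. For a scalar mediator with a smooth bijective mechanism, there are only two candidates at each covariate value. For vector mediators there is a continuum. The same device is proposed for that case, but no result connects the maximum to the supremum.

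It is not clear that a connection should exist. The generators form a noncompact, infinite-dimensional family, and a flexible predictor is trained specifically to satisfy the few that are checked.

In this paper, we show that a connection exists for suitably chosen ensembles, and we find its optimal form. Our **main contributions** are as follows.

1. We prove that the optimal certificate from $s$ generators has constant $\frac12-\frac{\sqrt{s-1}}s$, independently of the dimension $d\ge2$ and of the data distribution.
2. We construct smooth volume-preserving diffeomorphisms of the open cube with nearly optimal spectral gap, in every dimension $d\ge2$.
3. We determine the minimal ensemble size under partial causal knowledge, and derive an end-to-end guarantee for vector mediators.

**Table 1.** Guarantees for finite families of smooth measure-preserving maps.

| | Space | Result | Optimal constant |
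|---|---|---|---|
| Ma et al. [1] | $\mathbb R$ | two possible generators | – |
| Arithmetic constructions [12, 13] | 2-sphere, 2-torus | spectral gap | yes |
| Random dynamics [14, 15] | closed manifolds | spectral gap | no |
| **This paper** | $\mathbb R^d$, all $d\ge2$ | spectral gap, fairness certificate | yes, up to any $\varepsilon>0$ |

## 2 Related work

**Fairness across causal models:** Russell et al. [3] introduced training for fairness in several causal models at once. Later work audits predictors over sampled graphs [4] or over a budget of confounding [5]. These methods concern the models that are enumerated or optimized over. We ask what a fixed finite list implies about the models left out.

**Counterfactual indeterminacy:** Monotone scalar mechanisms identify counterfactuals [6], whereas bijective vector mechanisms do not [7]. The remaining ambiguity is a group of measure-preserving maps [8, 9]. Such maps are very flexible [10], and Lemma 9 below is a conditional version of this known fact.

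**Spectral gaps:** The adjacency operator of the $s$-regular tree has norm $2\sqrt{s-1}$ [11]. Measure-preserving maps of an atomless space cannot beat the tree; see [12], which credits Shalom. Optimal examples are known on the 2-sphere [13] and the 2-torus [12]. Cutting these spaces open makes the maps discontinuous, so they do not give admissible generators. Recent results establish gaps for many nonlinear systems on closed manifolds [14, 15], without the optimal constant. Operator amplification [16] improves a given gap to a norm of order $s^{1/2+o(1)}$.

**Ideas that we use:** Our construction draws on the modification of expanders at well-separated vertices [17], IMS localization [18], and general position along orbits [19]. The three-dimensional starting point uses the Margulis invariant as the derivative of a trace [20]. Our impossibility proof adapts Gaussian waves on trees [21] and the random-labeling argument of [22]. Unknown signs are handled by small-bias sets [23].

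**Research gap:** To our knowledge, neither the optimal certificate from a finite ensemble nor the existence of nearly Ramanujan diffeomorphisms of Gaussian space was known.

## 3 Problem setup

**Notation:** As in [1], $X$ denotes covariates, $A\in\{0,1\}$ the sensitive attribute, and $M\in\mathbb R^d$ the mediator. We assume consistency, overlap and unconfoundedness, and write $\mathbb P_{a,x}$ for the law of $M$ given $A=a$, $X=x$. Let $Q=(0,1)^d$, with Lebesgue measure $\mathrm{vol}$. Smooth means $C^\infty$.

**Causal knowledge:** The mediator is split into causally ordered blocks $M^1,M^2,\dots$ of three kinds.

- A *vector block* has dimension at least two and unknown internal structure.
- A *signed block* is a scalar known to increase with its noise.
- An *unsigned block* is any other scalar block. There are $b$ of these.

The *unstructured case* is a single vector block, with $b=0$.

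A smooth map between products of open intervals is *triangular* if its $i$-th component depends only on the first $i$ blocks, is a diffeomorphism in block $i$ when the earlier blocks are fixed, and is increasing in block $i$ if that block is signed.

**Assumption 1.** There are triangular maps $T_{a,x}:Q\to\mathbb R^d$, measurable in $x$, that push $\mathrm{vol}$ to $\mathbb P_{a,x}$.

This is the smooth bijective-mechanism assumption. The maps $T_{a,x}$ need not be the true mechanism. Any triangular flow that fits the data will do.

**Generators:** Let $\mathcal G$ be the set of measurable families $G=(G_x)$ of triangular maps that push $\mathbb P_{0,x}$ to $\mathbb P_{1,x}$. Equivalently,

$$G_x=T_{1,x}\circ\varphi_x\circ T_{0,x}^{-1},\tag{1}$$

where $\varphi_x:Q\to Q$ is triangular and preserves volume. Each $G$ is the counterfactual map of a causal model that fits the data, with mechanisms $T_{0,x}$ and $T_{1,x}\circ\varphi_x$.

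The adversarial loss in [1] is minimized when the two groups yield the same conditional law for the pair of potential mediators. For continuous generators, this forces the two directions to be mutually inverse. In the unstructured case, $\mathcal G$ is therefore the set of smooth minimizers.

**Objective:** For a real-valued predictor $h(x,a,m)$, put $f_a(x,u)=h(x,a,T_{a,x}(u))$. We require only that $f_0,f_1\in L^2(\mathbb P_X\otimes\mathrm{vol})$. A predictor is *blind* if it does not use $a$, as in [1].

Let $\hat M=G_X(M)$ if $A=0$, and $\hat M=G_X^{-1}(M)$ if $A=1$. The unfairness of $h$ under $G$ is

$$\mathcal R(h,G)=\mathbb E\big[(h(X,A,M)-h(X,1-A,\hat M))^2\big]=\|f_0-f_1\circ\varphi\|^2.\tag{2}$$

The second equality holds because, given $X$, the expectation is the same in both groups. The worst case is $\mathcal R^*(h)=\sup_{G\in\mathcal G}\mathcal R(h,G)$. We define the *certificate constant* of an ensemble and its optimal value by

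$$\kappa(G_1,\dots,G_s)=\inf_{h:\ \mathcal R^*(h)>0}\frac{\max_j\mathcal R(h,G_j)}{\mathcal R^*(h)},\qquad \kappa^*(s)=\sup_{G_1,\dots,G_s\in\mathcal G}\kappa(G_1,\dots,G_s).$$

If $\kappa>0$, then $\mathcal R^*(h)\le\kappa^{-1}\max_j\mathcal R(h,G_j)$ for every predictor, including one trained against the ensemble.

## 4 Expander ensembles

**Overview:** Step 1 turns one fitted model into $s$ generators by composing it with fixed maps of the noise space. Step 2 uses these generators in the regularizer of [1].

### 4.1 Step 1: Building the ensemble

Choose sign vectors $\sigma_1,\dots,\sigma_s\in\mathbb F_2^b$. Define $\varphi_j:Q\to Q$ block by block.

- On each vector block, apply the $j$-th map of Theorem 1 below.
- On the $i$-th unsigned block, apply $u\mapsto1-u$ if $\sigma_{j,i}=1$, and the identity otherwise.
- On each signed block, apply the identity.

Let $G_j$ be given by (1). The maps $\varphi_j$ depend on neither the data nor the predictor.

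### 4.2 Step 2: Certified fair prediction

Given estimates $\hat G_j$ of the generators, a nonnegative population loss $\mathcal L$, and a weight $\lambda>0$, minimize

$$\mathcal L(h)+\lambda\max_j\mathcal R(h,\hat G_j).\tag{3}$$

### 4.3 Theoretical results

Let $g=(g_1,\dots,g_s)$ be measure-preserving bijections of a probability space $\Omega$. Let $\rho(g)$ be the least constant such that

$$\Big\|\sum_{j=1}^sO_j\,(f\circ g_j)\Big\|\le\rho(g)\,\|f\|$$

for every separable Hilbert space $H$, all unitary operators $O_j$ on $H$, and all mean-zero $f\in L^2(\Omega;H)$. The choice $H=\mathbb C$, $O_j=1$ gives the usual expansion inequality. Allowing general $O_j$ lets us combine blocks.

**Theorem 1 (Smooth, nearly Ramanujan maps).** *For all $d\ge2$, $s\ge3$ and $\varepsilon>0$, there are smooth diffeomorphisms $g_1,\dots,g_s$ of $(0,1)^d$ with Jacobian determinant one and*

$$\rho(g)\le2\sqrt{s-1}+\varepsilon.$$

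*Proof.* See Appendix B. ∎

Applying the Gaussian quantile function in each coordinate gives the same result on Gaussian space. Ordinary smoothing does not prove the theorem, because a change on a set of arbitrarily small measure can create an invariant set and destroy the gap.

Next, let $\Pi$ be the orthogonal projection that integrates out the vector blocks of $u$ and averages over the reflections of the unsigned blocks. Put

$$\Delta(h)=\|\Pi f_0-\Pi f_1\|^2,\qquad V(h)=\|f_0-\Pi f_0\|^2+\|f_1-\Pi f_1\|^2.$$

**Lemma 1 (Size of the worst case).** *We have $\Delta+V\le\mathcal R^*\le\Delta+2V$. In particular, $h$ is fair under every $G\in\mathcal G$ if and only if $f_0=f_1=\Pi f_0$.*

*Proof.* See Appendix C.1. ∎

Our main result concerns the constant

$$\kappa_s=\frac12-\frac{\sqrt{s-1}}{s}.$$

**Theorem 2 (Optimal certificate).** *Suppose there is at least one vector block, and let $s\ge2$.*

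1. *Every ensemble of $s$ generators has $\kappa\le\kappa_s$.*
2. *If $b=0$, or more generally if $s\ge4^b$, then $\kappa^*(s)=\kappa_s$.*

*In particular, $\kappa^*(s)=\kappa_s$ for every unstructured mediator of dimension $d\ge2$.*

*Proof.* See Appendices C.1 and C.2. ∎

**Theorem 3 (Minimal ensemble size).** *If there is a vector block, then $\kappa^*(s)>0$ if and only if $s\ge\max\{3,b+1\}$. If there is none, then $\kappa^*(s)>0$ if and only if $s\ge b+1$. In both cases, for $s\ge3$,*

$$\kappa^*(s)\ge\min\Big\{\kappa_s,\ \frac12-\sqrt{\frac{(b+1)\ln2}{2s}}\Big\}.$$

*Proof.* See Appendices C.1–C.3. ∎

The limits in Theorem 2 also appear for restricted classes of predictors.

**Proposition 1 (Restricted predictors).** *Consider the unstructured case without covariates.*

1. *Let $s\ge2$, $\varepsilon>0$, $\mathbb P_0=\mathcal N(0,I_d)$ and $\mathbb P_1=\mathcal N(\ell e_1,I_d)$. For large $\ell$, every ensemble of size $s$ has constant at most $\kappa_s+\varepsilon$ over blind predictors. Hence $\kappa_s$ is also the optimal distribution-free constant for blind predictors.*
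2. *Let $\mathbb P_0=\mathbb P_1=\mathcal N(0,I_d)$ and $\delta>0$. An ensemble with constant at least $\frac12+\delta$ over the linear predictors $h(a,m)=\langle\beta_a,m\rangle$ has size $s\ge e^{2\delta^2d}$.*

*Proof.* See Appendix C.4. ∎

For unstructured mediators, there is thus a threshold at one half. Any smaller constant is achieved by a number of generators independent of $d$. Any larger constant is impossible in general, and needs exponentially many generators even for linear predictors.

**Corollary 1 (End-to-end guarantee).** *Let $G_1,\dots,G_s$ have constant $\kappa>0$. Suppose the counterfactuals generated by $\hat G_j$ and $G_j$ differ by at most $\eta$ in $L^2$, for each $j$. Then every $h$ that is $C$-Lipschitz in $m$ satisfies*

$$\mathcal R^*(h)\le\kappa^{-1}\Big(\max_j\mathcal R(h,\hat G_j)^{1/2}+C\eta\Big)^2.$$

*If $h_\lambda$ minimizes (3) over a class of such predictors, and $h^\circ$ is any member of the class with $\mathcal R^*(h^\circ)=0$, then*

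$$\mathcal L(h_\lambda)\le\mathcal L(h^\circ)+\lambda C^2\eta^2,\qquad \mathcal R^*(h_\lambda)\le\kappa^{-1}\Big(\sqrt{\mathcal L(h^\circ)/\lambda}+2C\eta\Big)^2.$$

*Proof.* See Appendix C.5. ∎

With $\lambda=1/\eta$, both errors are $O(\eta)$ as $\eta\to0$. No member of the ensemble needs to be close to the true generator.

## 5 Examples

**Ensemble sizes:** Table 2 evaluates Theorem 2 in the unstructured case. For any ten generators, some predictor has worst-case unfairness at least $5-\varepsilon$ times the reported value. For a suitable ten, no predictor exceeds $5+\varepsilon$ times that value.

**Table 2.** Optimal factor between worst-case and reported unfairness.

| $s$ | 2 | 3 | 5 | 10 | 26 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $1/\kappa^*(s)$ | $\infty$ | $18+12\sqrt2\approx35$ | 10 | 5 | 3.25 | $\to2$ |

**Partial causal knowledge:** Suppose the mediators are schooling (signed), a vector of test scores, and working hours (unsigned), in this order. By Lemma 1, a predictor is fair in every compatible model exactly when it is a function of three quantities: the covariates, the conditional rank of schooling, and the distance of the conditional rank of hours from $1/2$. Three generators are necessary and sufficient for a certificate. For $s\ge4$, the optimal constant is $\kappa_s$, however many test scores there are.

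## 6 Discussion

**Flexibility:** The certificate holds for every square-integrable predictor, so it does not depend on the architecture or the training procedure. If the ensemble members need not be admissible causal models, there are two simpler options. The explicit but discontinuous maps of Lemma 5, and their products, give the certificate with $\varepsilon=0$. Resampling the vector blocks and signs at random gives $\Delta+V$, and hence a factor of two.

**Limitations:** The smooth maps come from an infinite construction with no bound on their derivatives. We do not know whether the supremum $\kappa^*(s)$ is attained for $s\ge3$. We do not claim that independently trained networks form a good ensemble. Corollary 1 takes the estimation error as given, and the sensitive attribute is binary throughout.

**Broader impact:** By Lemma 1, exact worst-case fairness with an unstructured vector mediator forces the predictor to ignore that mediator. Retaining information from it requires either causal knowledge or a tolerance for unfairness. An audit should state which of these it uses, and report its certificate constant.

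# Supplementary Materials

## A Mathematical background

Manifolds are second countable. A *ball* is a smoothly embedded closed ball of full dimension. We use three standard results.

- **Disc theorem** [24, Ch. 8]. Two orientation-preserving embeddings of a ball in a connected oriented manifold differ by a compactly supported isotopy.
- **Moser's theorem** [25], in its compactly supported form. If the difference of two positive volume forms on a connected oriented manifold has compact support and integral zero, a compactly supported isotopy carries one to the other.
- **Parametric transversality** [24, Ch. 3]. If a smooth family of maps is jointly transverse to a submanifold, then almost every member is transverse to it.

**Lemma 2 (Extension).** *Let $d\ge2$, and let $K_1,\dots,K_m\subset Q$ be disjoint balls. Let $g$ embed a neighborhood of their union into $Q$ with Jacobian one. Then some compactly supported diffeomorphism $g^*$ of $Q$ with Jacobian one equals $g$ on every $K_i$. It is joined to the identity by a smooth path of volume-preserving diffeomorphisms of $Q$.*

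*Proof.* The complement of finitely many disjoint balls is connected because $d\ge2$. Apply the disc theorem to slightly larger balls, one at a time, in the complement of the images already placed. This gives a diffeomorphism $F$, compactly isotopic to the identity, that equals $g$ near each $K_i$.

The form $F^*\mathrm{vol}-\mathrm{vol}$ has integral zero and compact support in $Q\setminus\bigcup K_i$. Moser's theorem on this set corrects $F$ to the required $g^*$.

To make the resulting isotopy preserve volume, compose each of its maps with the Knothe–Rosenblatt map that sends its image measure back to $\mathrm{vol}$. This correction consists of conditional distribution functions. It is smooth in time and equals the identity at both ends. ∎

**Lemma 3 (Transversality).** *Let $d\ge2$ and let $U\subset\mathbb T^d$ be open. Let $\mathcal D$ be the space of smooth volume-preserving diffeomorphisms of $\mathbb T^d$ that agree with a given one outside $U$. Let $p_1,\dots,p_m:N\to U$ be smooth maps whose values are distinct at each point of the manifold $N$. Let $S\subset N\times(\mathbb T^d)^m$ be a submanifold of codimension $c$. Then, for a residual set of $\psi\in\mathcal D$,*

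$$\{z\in N:(z,\psi(p_1(z)),\dots,\psi(p_m(z)))\in S\}$$

*is a submanifold of dimension $\dim N-c$. It is empty if this number is negative.*

*Proof.* The space $\mathcal D$ is completely metrizable in the $C^\infty$ topology. Cover $N$ by countably many compact sets $N'$ for which the sets $p_i(N')$ lie in the interiors of disjoint small round balls in $U$. Cover $S$ by countably many compact sets. Transversality on $N'$, along one compact piece of $S$, is an open condition on $\psi$.

It is also dense. Since $d\ge2$, there are divergence-free vector fields supported in the $i$-th ball that equal the coordinate fields near $p_i(N')$. Their flows translate a neighborhood of $p_i(N')$ by any small vector $y_i$. Precomposing $\psi$ with these flows stays in $\mathcal D$ and gives the map

$$(z,y)\mapsto\big(z,\psi(p_1(z)+y_1),\dots,\psi(p_m(z)+y_m)\big),$$

which is a submersion. Parametric transversality gives density. Intersecting the countably many open dense sets proves the lemma. ∎

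## B Proof of Theorem 1

Put $t=\sqrt{s-1}$. We first treat $d\in\{2,3\}$. We start from optimal maps of the torus and modify them infinitely often, at summable spectral cost, so that their limits are diffeomorphisms of the open cube.

### B.1 Graphs and products

A tuple $g$ defines a bipartite graph $\Gamma(g)$ on $\{0,1\}\times\Omega$, in which an edge of color $j$ joins $(0,u)$ to $(1,g_ju)$. Each color acts as an involution on the vertices, so words in the colors act as well. A word is *reduced* if consecutive letters differ.

For $f=(f_0,f_1)$, put $\|f\|^2=\|f_0\|^2+\|f_1\|^2$ and

$$B_g(f)=2\,\mathrm{Re}\sum_j\int\langle f_0,\,O_j(f_1\circ g_j)\rangle.$$

Then $\rho(g)$ is the supremum of $B_g(f)/\|f\|^2$ over all $H$, all $O_j$, and all mean-zero $f_0,f_1$. Separating the means shows that, for arbitrary $f$,

$$B_g(f)\le\rho(g)\|f\|^2+s\Big(\Big|\int f_0\Big|^2+\Big|\int f_1\Big|^2\Big).\tag{4}$$

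**Lemma 4 (Products).** *For the tuple $g\times g'=(g_j\times g'_j)_j$ on $\Omega\times\Omega'$, we have $\rho(g\times g')\le\max\{\rho(g),\rho(g')\}$.*

*Proof.* The mean-zero functions split into two orthogonal invariant subspaces. The first consists of functions with mean zero in the first variable. There the bound $\rho(g)$ applies, with Hilbert space $L^2(\Omega';H)$ and unitaries $f\mapsto O_j(f\circ g'_j)$. The second consists of mean-zero functions of the second variable. There the bound $\rho(g')$ applies. ∎

Every $d\ge2$ is a sum of twos and threes. It therefore suffices to prove Theorem 1 for $d\in\{2,3\}$, which we assume in the rest of this appendix.

### B.2 The torus model

**Lemma 5.** *There are affine diffeomorphisms $\tau_1,\dots,\tau_s$ of $\mathbb T^d$ with Jacobian one such that $\rho(\tau)\le2t$, and every nontrivial reduced group word in the $\tau_j^{\pm1}$ has finitely many fixed points.*

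*Proof.* **Matrices.** For complex $\omega$ with $|\omega|\ge2$, the matrices

$$\mathsf p=\begin{pmatrix}1&\omega\\0&1\end{pmatrix},\qquad \mathsf q=\begin{pmatrix}1&0\\\omega&1\end{pmatrix}$$

freely generate a free group. This follows from ping-pong on the sets $\{|x|>|y|\}$ and $\{|x|<|y|\}$ in $\mathbb C^2$. The commutator subgroup is free of infinite rank. Choose words $w_1,\dots,w_s$ from a free basis of it, and let $F$ be the group they generate.

A nontrivial $w\in F$ is conjugate to $\mathsf p^{m_1}\mathsf q^{n_1}\cdots\mathsf p^{m_k}\mathsf q^{n_k}$ with $k\ge1$ and nonzero exponents. Its trace is an integer polynomial $P_w(\omega)$ with leading term $(\prod_im_in_i)\omega^{2k}$.

For $N\ge3$, a matrix in $SL_2(\mathbb C)$ with trace $2\cos(2\pi/N)$ has finite order. All roots of $P_w-2\cos(2\pi/N)$ therefore lie in $|\omega|<2$. Letting $N\to\infty$, all roots of $P_w-2$ lie in $|\omega|\le2$. By the Gauss–Lucas theorem, so do those of $P_w'$. Thus

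$$P_w(3)\ne2,\qquad P_w'(3)\in\mathbb Z\setminus\{0\}.\tag{5}$$

From now on, evaluate all matrices at $\omega=3$, and write $\dot w$ for the derivative there.

**Maps and fixed points.** For $d=2$, put $\tau_w(u)=wu$. Since $\det(w-I)=2-P_w(3)\ne0$, there are finitely many fixed points.

For $d=3$, identify $\mathbb T^3$ with $\mathfrak{sl}_2(\mathbb R)/\mathfrak{sl}_2(\mathbb Z)$ and put

$$\tau_w(u)=wuw^{-1}+\sqrt2\,\dot ww^{-1}.$$

The product rule gives $\tau_{ww'}=\tau_w\tau_{w'}$. A fixed point would satisfy $wuw^{-1}-u+\sqrt2\,\dot ww^{-1}=n$ for an integer matrix $n$. Multiplying on the right by $w$ and taking traces gives $\sqrt2P_w'(3)\in\mathbb Z$, contrary to (5).

In both dimensions, set $\tau_j=\tau_{w_j}$.

**The norm.** Let $\Lambda_j$ be the linear part of $\tau_j$. For mean-zero $f_0,f_1$, Parseval's identity gives

$$B_\tau(f)\le2\sum_j\sum_{\xi\in\mathbb Z^d\setminus\{0\}}|\hat f_0(\Lambda_j^\top\xi)|\,|\hat f_1(\xi)|.$$

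This is a sum over the edges of an $s$-regular bipartite graph on two copies of $\mathbb Z^d\setminus\{0\}$. The fundamental group of each component embeds in the stabilizer in $F$ of a nonzero covector.

That stabilizer is abelian. For $d=2$, it lies in a one-parameter unipotent group. For $d=3$, the covector has the form $u\mapsto\mathrm{tr}(yu)$, and its stabilizer centralizes the nonscalar $2\times2$ matrix $y$. Hence each component has at most one cycle.

Orient each component toward a root, or toward and around its cycle. Every vertex then has at most one outgoing edge. On each edge, use $2\alpha\alpha'\le t\alpha^2+\alpha'^2/t$, where $\alpha$ is the value at the tail. Every vertex receives total weight at most $t+(s-1)/t=2t$. ∎

### B.3 General position

Let $D\subset\mathbb T^d$ be the set of points with at least one dyadic rational coordinate. It is a countable union of hypersurfaces, and it contains $\mathbb T^d\setminus Q$.

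A *pattern* is a finite connected bipartite multigraph with sides $0$ and $1$, at most one cycle, and some marked vertices. Its edges have colors in $\{1,\dots,s\}$, distinct at each vertex. A *realization* in $g$ is an injective map into $\Gamma(g)$ that respects sides and colored edges and sends marked vertices into $\{0,1\}\times D$.

A tuple of smooth volume-preserving diffeomorphisms of $\mathbb T^d$ is *generic* if the following holds. For every pattern with $v$ vertices, $e$ edges and $k$ marks, the realizations lie in a countable union of submanifolds of $(\mathbb T^d)^v$ of dimension at most

$$d(v-e)-k.$$

A negative value means that there are no realizations. Applying this to a pattern with a cycle and one mark, and to a tree with $d+1$ marks, gives:

> **(G)** If $g$ is generic, every component of $\Gamma(g)$ that meets $\{0,1\}\times D$ is a tree and meets this set in at most $d\le3$ vertices.

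**Lemma 6.**

1. *There is a generic tuple with Jacobians one and $\rho\le2t$.*
2. *Let $g$ be generic, $j$ a color and $U$ an open set. Let $\mathcal D$ be the space of smooth volume-preserving diffeomorphisms equal to $g_j$ outside $U$. For a residual set of $\psi\in\mathcal D$, replacing $g_j$ by $\psi$ gives a generic tuple.*

*Proof.* (1) Consider $g_j=\Psi_1\tau_j\Psi_0^{-1}$, where $\Psi_0,\Psi_1$ preserve volume and are close to the identity. Then $\rho(g)=\rho(\tau)$.

If we ignore marks, the realizations of a tree in $\tau$ form a $d$-dimensional manifold, parametrized by the position of a root. By Lemma 5, a pattern with a cycle has finitely many realizations. A mark at a vertex $(a,u)$ requires $\Psi_a(u)$ to lie in one of countably many hypersurfaces. Apply Lemma 3 with $U=\mathbb T^d$, first to $\Psi_0$ and then to $\Psi_1$. Each mark lowers the dimension by one. There are countably many conditions, so all can be met at once.

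(2) Fix a pattern and a set $E$ of its edges of color $j$. Consider the realizations in the new tuple for which $E$ is exactly the set of $j$-edges whose side-0 endpoint lies in $U$.

After deleting $E$, each remaining component is realized in $g$. Our realizations therefore lie in countably many product manifolds of dimension at most $d(v-e+|E|)-k$. Restrict each product to the open set where the side-0 endpoints of $E$ are distinct and lie in $U$.

Each edge of $E$ imposes an equation $\psi(u)=u'$ between its endpoints. Together these have codimension $d|E|$. Lemma 3 gives the required dimension for a residual set of $\psi$. Again there are only countably many conditions. ∎

### B.4 Surgery near hypersurfaces

The next lemma is the key estimate. It allows an *arbitrary* change of one map on a sufficiently thin set.

**Lemma 7 (Thin surgery).** *Let $s\ge3$ and $\eta>0$. Let $g$ be generic, and let $Z\subset D\cup g_j^{-1}(D)$ be compact. For all sufficiently small $\delta$, the open $\delta$-neighborhood $U$ of $Z$ has the following property. Every tuple $g'$ of measure-preserving bijections obtained by changing only $g_j$, and only on $U$, satisfies*

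$$\rho(g')\le\max\{\rho(g),2t\}+\eta.$$

*Proof.* Fix an integer $r$ with $\pi^2s/(8r^2)\le\eta/2$. Delete from $\Gamma(g)$ the $j$-edges that start in $\{0\}\times U$, and call the remaining graph $\Gamma^\circ$. Call the endpoints of the deleted edges *ports*. The graph $\Gamma(g')$ consists of $\Gamma^\circ$ and a new perfect matching of the ports.

Let $W$ be the set of vertices within distance $r$ of a port. It is covered by a bounded number of measure-preserving images of $U$. Since $Z$ is compact and null, $\mathrm{vol}(W)\to0$ as $\delta\to0$, where volume is summed over both sides.

**(i) For small $\delta$, each component of $\Gamma^\circ[W]$ is a finite tree with one, two or three ports.**

Each $j$-edge starting in $\{0\}\times Z$ has an endpoint in $\{0,1\}\times D$, and distinct $j$-edges are disjoint. By (G), the component of $\Gamma(g)$ through any vertex of $\{0\}\times Z$ is therefore a tree with at most three vertices in $\{0\}\times Z$.

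It follows that, for small $\delta$ and every $u\in U$, the reduced words of length at most $6r+7$ send $(0,u)$ to distinct vertices, at most three of which lie in $\{0\}\times U$. Otherwise, take counterexamples with $\delta\to0$. Along a subsequence, the offending words are fixed and $u$ converges to a point of $Z$. In the limit, either two distinct reduced words agree at that point, or four distinct reduced words send it into $\{0\}\times Z$. Both are impossible.

Every vertex of $W$ is joined to a nearest port by a path of length at most $r$ in $\Gamma^\circ[W]$. The ports of a component are thus linked by paths of length at most $2r+1$. If there were four or more, then four of them would lie in a connected subgraph of $\Gamma^\circ$ with at most $6r+3$ edges.

This subgraph lies within distance $6r+4$ of a vertex of $\{0\}\times U$, where $\Gamma(g)$ is a tree. In a tree, the two ends of a deleted edge are not joined by the other edges. The four ports therefore belong to four different deleted edges. This gives four vertices of $\{0\}\times U$ within distance $6r+5$ of one of them, a contradiction.

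A component thus has at most three ports. It lies within distance $5r+3$ of a vertex of $\{0\}\times U$, so it is a finite tree.

**(ii) If $f$ is supported in $W$, then $B_{g'}(f)\le2t\|f\|^2$.**

On a component with ports $p_1,\dots,p_k$, define the measurable positive weight

$$\Phi=\sum_{i=1}^k\Phi_i,\qquad\Phi_i(p)=t^{-\mathrm{dist}(p,p_i)},$$

where distances are taken within the component. For an edge $pp'$ of the component, use

$$2|f(p)||f(p')|\le\frac{\Phi(p')}{\Phi(p)}|f(p)|^2+\frac{\Phi(p)}{\Phi(p')}|f(p')|^2.$$

For an edge of the new matching, use $2|f(p)||f(p')|\le|f(p)|^2+|f(p')|^2$. All maps preserve measure, so after integration it suffices to prove

$$\sum_{p'\sim p}\Phi(p')+\mathbf 1\{p\text{ is a port}\}\,\Phi(p)\le2t\,\Phi(p),\tag{6}$$

where the sum is over neighbors within the component.

If $p$ is not a port, it has one neighbor closer to $p_i$ and at most $s-1$ farther away. The contribution of $\Phi_i$ is at most $(t+(s-1)/t)\Phi_i(p)=2t\Phi_i(p)$, as required.

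If $p=p_l$ is a port, it has at most $s-1$ neighbors in the component. The contribution of $\Phi_l$ is at most $(s-1)/t+1=2t-(t-1)$. For $i\ne l$, the contribution of $\Phi_i$ is at most

$$\Big(t+\frac{s-2}t+1\Big)\Phi_i(p)=\Big(2t+\frac{t-1}t\Big)\Phi_i(p).$$

There are at most two such $i$, and each has $\Phi_i(p)\le1/t$. The left side of (6) minus the right side is therefore at most

$$(t-1)\Big(\frac2{t^2}-1\Big),$$

which is nonpositive because $t^2=s-1\ge2$.

**(iii) Localization.** Put

$$\theta(p)=\frac\pi2\min\{1,\mathrm{dist}(p,\text{ports})/r\},\qquad\chi=\sin\theta,\qquad\chi'=\cos\theta.$$

Along every edge $pp'$ of $\Gamma(g')$,

$$0\le1-\chi(p)\chi(p')-\chi'(p)\chi'(p')=1-\cos(\theta(p)-\theta(p'))\le\frac{\pi^2}{8r^2}.$$

Hence

$$B_{g'}(f)\le B_{g'}(\chi f)+B_{g'}(\chi'f)+\frac\eta2\|f\|^2.$$

Now let $f_0,f_1$ have mean zero. Since $\chi$ vanishes at the ports, $B_{g'}(\chi f)=B_g(\chi f)$. Since $\chi=1$ outside $W$,

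$$\Big|\int\chi f_a\Big|^2=\Big|\int(1-\chi)f_a\Big|^2\le\mathrm{vol}(W)\|f_a\|^2.$$

Apply (4) to $\chi f$ and (ii) to $\chi'f$. As $\chi^2+\chi'^2=1$, we obtain

$$\rho(g')\le\max\{\rho(g),2t\}+s\,\mathrm{vol}(W)+\eta/2.$$

For small $\delta$, this proves the lemma. ∎

### B.5 From the torus to the cube

View $Q$ as an open subset of $\mathbb T^d$, and put $C_n=[2^{-n},1-2^{-n}]^d$ for $n\ge2$.

**Lemma 8 (One stage).** *Let $g$ be generic with Jacobians one. Let $C$ be empty or one of the cubes $C_m$, with $g_j(C)\subset Q$. For any $n\ge2$ and $\eta>0$, we can change $g_j$ outside $C$ to obtain a generic tuple $g'$ with Jacobians one, and find a cube $C'=C_{m'}\supset C\cup C_n$, such that*

$$C_n\subset g'_j(C')\subset Q,\qquad\rho(g')\le\max\{\rho(g),2t\}+\eta.$$

*Proof.* Let $\mathcal O=Q\cap g_j^{-1}(Q)$. Choose a closed cube $C^+\subset\mathcal O$ with dyadic corners and with $C$ in its interior. If $C$ is empty, take $C^+$ empty.

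Consider the interior of $C^+$ together with the interiors of all maximal closed dyadic cubes contained in $\mathcal O\setminus C^+$. These open cubes are disjoint and cover $\mathcal O\setminus D$. The complement $Z$ of their union in $\mathbb T^d$ is compact, misses $C$, and lies in $D\cup g_j^{-1}(D)$. Take $U$ from Lemma 7, small enough to miss $C$.

The compact set $\mathbb T^d\setminus U$ meets only finitely many of the open cubes, and meets each in a compact set. It is therefore contained in finitely many disjoint balls in $\mathcal O$. Lemma 2 gives a compactly supported diffeomorphism $g^*$ of $Q$ that equals $g_j$ on these balls. Extend it by the identity to $\mathbb T^d$. It has Jacobian one, preserves $Q$, and equals $g_j$ outside $U$.

Choose $C'$ with $C\cup C_n\cup(g^*)^{-1}(C_n)$ in its interior. The conditions

$$\psi(C')\subset Q,\qquad\psi^{-1}(C_n)\subset\mathrm{int}\,C',\qquad\psi\text{ preserves orientation}$$

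are open and hold for $\psi=g^*$. By Lemma 6(2), some volume-preserving $\psi$ that equals $g_j$ outside $U$ satisfies them and gives a generic tuple. Put $g'_j=\psi$. Lemma 7 gives the bound on $\rho(g')$. ∎

*Proof of Theorem 1.* Start with the tuple of Lemma 6(1), and assign the empty cube to every color. At stage $n=2,3,\dots$, apply Lemma 8 to the color $j\equiv n\pmod s$ and its current cube, with $\eta=\varepsilon2^{-n}$. Then replace that cube by $C'$. Every tuple $g^{(n)}$ obtained has $\rho(g^{(n)})\le2t+\varepsilon$.

For each color, the cubes increase to $Q$, and the map never changes again on its current cube. Thus $g_j^{(n)}$ is eventually constant on each compact subset of $Q$. Its limit $g_j:Q\to Q$ is smooth and injective, with Jacobian one. Its image contains $C_n$ for arbitrarily large $n$, so it is a diffeomorphism of $Q$.

The measure-preserving maps $g_j^{(n)}$ and $g_j$ agree outside sets whose measure tends to zero. Hence $f\circ g_j^{(n)}\to f\circ g_j$ in $L^2$ for every $f\in L^2(Q;H)$. The inequality defining $\rho$ passes to the limit, so $\rho(g)\le2t+\varepsilon$. Lemma 4 extends the result to all $d\ge2$. ∎

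## C Proofs of the fairness results

### C.1 Achievability and Lemma 1

Let $\varphi_x$ be triangular and volume-preserving. Its truncation to the first $i$ blocks also preserves volume, so it has Jacobian $\pm1$. Dividing successive Jacobians shows that each diagonal block has Jacobian $\pm1$. By connectedness, the sign does not depend on $u$.

Thus $\varphi_x$ fixes every signed coordinate, and either fixes or reflects every unsigned coordinate. The unitary operator $f\mapsto f\circ\varphi$ consequently fixes the range of $\Pi$ pointwise and preserves its kernel. With $f_a^\perp=f_a-\Pi f_a$, we get

$$\mathcal R(h,G)=\Delta+V-2\langle f_0^\perp,f_1^\perp\circ\varphi\rangle\le\Delta+2V.\tag{7}$$

Now take the ensemble of Step 1. Define the bias of its signs by

$$\beta=\max_{0\ne c\in\mathbb F_2^b}\Big|\frac1s\sum_j(-1)^{c\cdot\sigma_j}\Big|,$$

with $\beta=0$ if $b=0$. The kernel of $\Pi$ is the orthogonal sum of the following subspaces, each invariant under the averaging operator $f\mapsto\frac1s\sum_jf\circ\varphi_j$.

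- *Functions with mean zero over the vector blocks.* Apply Theorem 1 and Lemma 4, taking $H$ to be $L^2$ of the remaining variables and $O_j$ the reflections. The operator has norm at most $(2t+\varepsilon)/s$.
- *Functions that do not depend on the vector blocks and have parity $c\ne0$ under the reflections.* The operator is multiplication by $\frac1s\sum_j(-1)^{c\cdot\sigma_j}$.

Let $\mu=\max\{(2t+\varepsilon)/s,\beta\}$, omitting the first term if there is no vector block. Whenever $\mu\le1$, equation (7) gives

$$\max_j\mathcal R(h,G_j)\ge\frac1s\sum_j\mathcal R(h,G_j)\ge\Delta+(1-\mu)V\ge\frac{1-\mu}2\,\mathcal R^*(h).\tag{8}$$

We make three choices of signs.

1. If $s\ge4^b$ and $s\ge3$, cycle through $\mathbb F_2^b$. Then $\beta\le2^b/s\le2t/s$. Letting $\varepsilon\to0$ gives $\kappa^*(s)\ge\kappa_s$. For $s=2$, this inequality is trivial because $\kappa_2=0$.
2. If $s\ge b+1$, include $0,e_1,\dots,e_b$. Then $\beta<1$. Since $2t<s$ for $s\ge3$, this proves the sufficiency claims in Theorem 3.
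3. For independent uniform signs, Hoeffding's inequality and a union bound give $\Pr(\beta\ge y)\le2(2^b-1)e^{-sy^2/2}$. This is less than one for $y^2=2(b+1)\ln2/s$, which proves the displayed bound in Theorem 3.

Letting $s\to\infty$ in the first choice makes $\mu\to0$, so (8) gives $\mathcal R^*\ge\Delta+V$. Together with (7), this proves Lemma 1. ∎

### C.2 No ensemble exceeds $\kappa_s$

Let $v$ be the noise coordinate of the first vector block. Let $z$ collect $x$ and all earlier noise coordinates. We use only functions $f_a(z,v)$. For laws $\nu_0,\nu_1$ on $\mathbb R$ with finite second moments, let $c(\nu_0,\nu_1)$ be the maximum of $\mathbb E(Y_0-Y_1)^2$ over their couplings.

**Lemma 9.** *If $\nu_{a,z}$ is the law of $f_a(z,v)$ for uniform $v$, then $\mathcal R^*(h)\ge\mathbb E_z\,c(\nu_{0,z},\nu_{1,z})$.*

*Proof.* The square roots of both sides are Lipschitz in $f_0,f_1$ in $L^2$. We may therefore assume that both functions are constant on sets $E\times J\times I$. Here $E$ ranges over a finite partition of the covariates, while $J$ and $I$ range over regular grids for the earlier coordinates and for $v$.

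For each pair $(E,J)$, sorting the values gives a maximizing coupling that permutes the cells $I$. Choose a ball filling all but a fraction $\eta$ of each cell. Lemma 2 gives a smooth volume-preserving path $(g_y)_{0\le y\le1}$ from the identity to a map that realizes the permutation by translations on these balls.

Choose a smooth cutoff $\alpha:J\to[0,1]$, compactly supported in the interior of $J$ and equal to one outside a fraction $\eta$ of $J$. If there are no earlier coordinates, put $\alpha=1$. On $E\times J$, map $v$ to $g_\alpha(v)$ and fix all other coordinates. This defines a member of $\mathcal G$. Letting $\eta\to0$ proves the lemma. ∎

Fix any ensemble of size $s\ge2$. Its truncations to $(z,v)$ define a colored graph as in B.1. Every word maps each fiber $\{(a,z,v):v\}$ onto another such fiber and preserves the uniform law of $v$.

**A function on the tree.** The reduced words form the free product of $s$ groups of order two. Let $F(w)$ be proportional to $t^{-|w|}\mathbf 1\{|w|\le r\}$, normalized so that $\sum_wF(w)^2=1$. There are $s(s-1)^{n-1}$ words of length $n\ge1$. Summing by levels and using the symmetry between colors gives, for each $j$,

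$$\sum_wF(w)F(wj)=\frac{2rt}{s-1+rs}=:\theta_r,\qquad\lim_{r\to\infty}\theta_r=\frac{2t}s.$$

**A random predictor.** Partition the range of $v$ into $N$ cells $I$ of equal volume. Take independent standard Gaussian variables $\xi_I$. Write $p\in I$ if the $v$-coordinate of the vertex $p$ lies in $I$, and define

$$\gamma(p,I)=\Big(\sum_{w:\ wp\in I}F(w)^2\Big)^{1/2},\qquad\zeta(p)=\sum_I\gamma(p,I)\,\xi_I.$$

Every $\zeta(p)$ is standard Gaussian. Since $\gamma(jp,I)^2=\sum_{w:\,wp\in I}F(wj)^2$, the Cauchy–Schwarz inequality within each cell gives

$$\mathbb E[\zeta(p)\zeta(jp)]=\sum_I\gamma(p,I)\gamma(jp,I)\ge\theta_r.$$

Let $f=[\zeta]_L$, where $[\cdot]_L$ denotes clipping to $[-L,L]$. Clipping is 1-Lipschitz, so

$$\mathbb E_\xi\|f_0-f_1\circ\varphi_j\|^2\le2-2\theta_r\quad\text{for every }j.$$

**Concentration.** The values of $f$ at $p$ and its neighbors depend only on the cells reached from $p$ by words of length at most $r+1$. Take two independent uniform points in one fiber. Their images under any two fixed words have independent uniform $v$-coordinates. They therefore reach a common cell with probability $O_{r,s}(1/N)$.

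If they reach no common cell, the corresponding values of $f$ are independent. Hence the fiber average of any bounded function of these values has variance $O(1/N)$ with respect to $\xi$, uniformly in $z$.

Apply this to the squared differences along edges. As $N\to\infty$,

$$\max_j\mathcal R(h,G_j)\le2-2\theta_r+o_{\mathbb P}(1).$$

Apply it next to the powers of $f_a$. Both $\nu_{0,z}$ and $\nu_{1,z}$ converge weakly to the symmetric law of $[\xi]_L$, in probability jointly over $\xi$ and $z$. On laws supported in $[-L,L]$, the function $c$ is bounded and weakly continuous. Lemma 9 therefore gives

$$\mathcal R^*(h)\ge4\,\mathbb E\big[[\xi]_L^2\big]-o_{\mathbb P}(1).$$

Given $\varepsilon>0$, choose $L$ and $r$ large, and then $N$ large. Since $2-4t/s=4\kappa_s$, some realization of $\xi$ gives a predictor with

$$|h|\le L,\qquad\mathcal R^*(h)\ge4-\varepsilon,\qquad\max_j\mathcal R(h,G_j)\le4\kappa_s+\varepsilon,\tag{9}$$

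where $L$ depends only on $\varepsilon$. Thus $\kappa\le\kappa_s$. Together with C.1, this proves Theorem 2. ∎

### C.3 Necessity in Theorem 3

If there is a vector block, Theorem 2 gives $\kappa^*(1)\le\kappa^*(2)=0$.

Now let $s\le b$, and fix any ensemble. Its reflections define sign vectors $\sigma_j(x)\in\mathbb F_2^b$. At most $b$ vectors cannot affinely span $\mathbb F_2^b$. We can therefore choose measurable $c(x)\ne0$ and $e(x)\in\mathbb F_2$ with $c(x)\cdot\sigma_j(x)=e(x)$ for every $j$. Writing $u_1,\dots,u_b$ for the unsigned coordinates, put

$$f_0=\prod_{i:\ c_i(x)=1}\mathrm{sign}(u_i-\tfrac12),\qquad f_1=(-1)^{e(x)}f_0.$$

Then $\mathcal R(h,G_j)=0$ for every $j$. But $V(h)=2$, so $\mathcal R^*(h)\ge2$ by Lemma 1. Hence $\kappa=0$. ∎

### C.4 Proof of Proposition 1

(1) Take $h$ from (9). Define the blind predictor $\bar h(m)=h(0,m)$ for $m_1<\ell/2$, and $\bar h(m)=h(1,m)$ otherwise. For every $G\in\mathcal G$, the triangle inequality gives

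$$\big|\mathcal R(\bar h,G)^{1/2}-\mathcal R(h,G)^{1/2}\big|\le4L\,\Pr(\xi\ge\ell/2)^{1/2},$$

where $\xi$ is standard Gaussian. This tends to zero as $\ell\to\infty$, uniformly over ensembles. Since $\varepsilon$ in (9) is arbitrary, the upper bound follows. The lower bound $\kappa_s$ holds for every subclass of predictors by Theorem 2.

(2) Take unit vectors $\beta_0,\beta_1$. An orthogonal generator shows that $\mathcal R^*(h)=4$. Also

$$\mathcal R(h,G_j)=2-2\langle\beta_0,y_j\rangle,\qquad y_j=\mathbb E\big[M\langle\beta_1,G_j(M)\rangle\big],$$

and $\|y_j\|\le1$ by Cauchy–Schwarz. Fix $\beta_1$. A constant of at least $\frac12+\delta$ requires the caps $\{\beta_0:\langle\beta_0,y_j\rangle\le-2\delta\}$ to cover the unit sphere. For $\|y\|\le1$ and $\alpha>0$, the cap $\{\langle\cdot,y\rangle\ge\alpha\}$ has normalized area at most $e^{-d\alpha^2/2}$ [26]. Hence $se^{-2\delta^2d}\ge1$. ∎

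### C.5 Proof of Corollary 1

Minkowski's inequality gives

$$\big|\mathcal R(h,G_j)^{1/2}-\mathcal R(h,\hat G_j)^{1/2}\big|\le C\eta.$$

The first claim follows from the definition of $\kappa$. The same inequality shows that $\mathcal R(h^\circ,\hat G_j)\le C^2\eta^2$. By minimality,

$$\mathcal L(h_\lambda)+\lambda\max_j\mathcal R(h_\lambda,\hat G_j)\le\mathcal L(h^\circ)+\lambda C^2\eta^2.$$

Both terms on the left are nonnegative. This gives the bound on the loss, and also $\max_j\mathcal R(h_\lambda,\hat G_j)^{1/2}\le\sqrt{\mathcal L(h^\circ)/\lambda}+C\eta$. Substituting into the first claim completes the proof. ∎
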